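# Adjusted Winner: How Many Sales Replace One Split?

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Adjusted Winner* (AW) method equalizes the welfare of two agents by splitting at most one resource. Bredereck, Sun, Briman, and Talmon proposed to sell resources instead, and studied how to compute the most equitable plan within a budget. We determine how equitable that plan is in the worst case. We assume additive utilities with equal totals, and that every resource sells for at least an $\alpha$-fraction of its higher valuation. For every fixed $\rho>1$, the number of sales needed to guarantee welfare ratio at most $\rho$ is, up to an additive constant depending only on $\rho$,

$$\frac1{\alpha\rho(\rho+1)},\qquad \frac1{\alpha\rho(\rho+1)^2},\qquad \frac1{4\alpha\rho^2(\rho+1)}.$$

The first expression applies to their procedure, the second when its last transfer may overshoot, and the third to arbitrary plans. For exact equitability we determine all three numbers to within one. For arbitrary plans, the best guaranteed ratio is exactly $\alpha^{-1/2}$ with one sale and $\Theta(1+(\alpha k)^{-1/3})$ with $k\ge2$ sales. Finally, when the revenue may be divided freely, we find the exact threshold for the ratios that are compatible with envy-freeness and a bounded number of sales.

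## 1 Introduction

The *Adjusted Winner* method of Brams and Taylor [1] divides resources between two agents whose additive utilities have the same total. It has two phases.

- **Phase 1.** Every resource goes to an agent who values it most.
- **Phase 2.** The agent who is ahead hands over resources, starting with those for which her relative advantage is smallest, until the utilities meet. This may require splitting one resource.

Bredereck et al. [2] remove the split. A mediator sells some resources within a budget, runs AW on the rest, stops before a split, and uses the revenue to narrow the remaining gap. They prove hardness results and present an approximation scheme for the ratio $\rho$ between the two welfares. In their simulations, $\rho$ falls quickly as the budget grows and depends strongly on the prices.

An approximation scheme is measured against the best plan within the budget, but it does not tell us how good that plan is. We ask what any algorithm, regardless of running time, can promise the agents.

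**Counting Sales.** We use unit selling costs, one of the special cases highlighted in [2]. The budget is then a number $k$ of sales, directly comparable with the single split of AW.

**Recovery Rate.** The model of [2] bounds prices from above by the higher of the two valuations. We also bound them from below, by an $\alpha$-fraction of that valuation. Small $\alpha$ describes goods whose personal value far exceeds their market price. Our lower bounds show that no guarantee is possible without some such assumption.

**Three Classes of Plans.** *AW-derived plans* are those of [2]. *Cut plans* also respect the order of AW, and amount to letting the mediator decide who receives the resource that AW would split. *Arbitrary plans* allocate the unsold resources without restriction.

**Our contributions.** The table gives the number of sales that is necessary and sufficient in the worst case.

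| Plans | Fixed ratio $\rho>1$ (Theorems 1 and 3) | Exact equitability (Theorem 2) |
|---|---|---|
| AW-derived | $\dfrac1{\alpha\rho(\rho+1)}+O_\rho(1)$ | $\lceil 1/\alpha\rceil$ or one more |
| Cut | $\dfrac1{\alpha\rho(\rho+1)^2}+O_\rho(1)$ | $\lceil 1/(2\alpha)\rceil$ or one more |
| Arbitrary | $\dfrac1{4\alpha\rho^2(\rho+1)}+O_\rho(1)$ | $\lceil 1/(2\alpha)\rceil$ or one more |

The table shows how far the procedure of [2] can be improved. For fixed $\rho>1$ and $\alpha\to0$, permitting one overshooting transfer divides the required budget by $\rho+1$. Abandoning AW altogether divides it by $4\rho$, and nothing does better. The leading coefficients are also discontinuous at $\rho=1$. For arbitrary plans, exact equitability asymptotically takes more than four times as many sales as any fixed ratio above $1$.

For a given budget we obtain a cube-root law (Theorem 4). With cut or arbitrary plans, one sale guarantees the ratio $\alpha^{-1/2}$ and two sales guarantee $\Theta(\alpha^{-1/3})$. Further sales never improve the exponent: the optimal guarantee for $k\ge2$ is $\Theta(1+(\alpha k)^{-1/3})$. AW-derived plans cannot guarantee a ratio below $(2\alpha k)^{-1/2}$.

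The outlook of [2] raises the question of combining small ratios with envy-freeness. For $\alpha<1$, Theorem 5 identifies the threshold

$$\rho_0(\alpha)=\max\Big\{\tfrac14\big(1+\sqrt{1+8/\alpha}\big),\ \tfrac12+\tfrac1{4\alpha}\Big\}.$$

Below it, an envy-free plan may have to sell a constant fraction of all resources. Above it, a bounded number of sales suffices, provided the revenue may be divided freely.

## 2 Related Work

**Selling Resources.** The closest work is [2], whose model we use. Karp et al. [3] study two agents who can sell a good for a fraction of its lower valuation, and bound the welfare lost to envy-freeness. Bilò et al. [4] study how to maximize welfare among envy-free outcomes with sales. Measuring prices as a fraction of value comes from this line of work. Feige and Gafni [5] give share and envy guarantees with optional selling.

**Bounding the Number of Interventions.** Sandomirskiy and Segal-Halevi [6] minimize the sharing of objects. A recent preprint [7] shows that, for every fixed conversion rate $\alpha$, envy-freeness among $n$ agents takes $\Theta_\alpha(n)$ conversions of goods in the worst case. Its lower bound uses common, geometrically decreasing values, as does our two-resource example in Theorem 4(a). Our other examples rely on the agents disagreeing about values.

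**Equitability and Money.** Freeman et al. [8] study equitability up to one good. Wang and Wei [9] show that an external subsidy of $n-1$ times the largest value of a good suffices for exact equitability. Selling the $\lceil1/\alpha\rceil$ most valuable resources raises such a subsidy for two agents, so an $O(1/\alpha)$ upper bound for arbitrary plans follows from their result. They also show that adding envy-freeness can make the subsidy grow with the number of goods. We are not aware of earlier tight bounds relating the number of sales to the welfare ratio.

## 3 Preliminaries

### 3.1 Framework

**Definition 1 ($\alpha$-instance).** Let $0<\alpha\le1$. An *$\alpha$-instance* consists of a finite set $R$ of resources, nonnegative additive utilities with $u_1(R)=u_2(R)>0$, and additive prices with

$$\alpha v(r)\le p(r)\le v(r),\qquad\text{where } v(r)=\max\{u_1(r),u_2(r)\}.$$

We discard resources with $v(r)=0$ and write $v(S)=\sum_{r\in S}v(r)$.

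*Remark.* We allow real numbers. For rational $\alpha$ and $\rho$, all our examples can be chosen rational, and hence scaled to the integer instances of [2].

A *plan* is a partition $\langle S_0,S_1,S_2\rangle$ of $R$. The set $S_0$ is sold and Agent $i$ receives $S_i$. We write $U_i=u_i(S_i)$ and $P=p(S_0)$. The welfare $W_i$ is $U_i$ plus a share of $P$. Except in Section 6, the shares are chosen, as in [2], to bring $W_1$ and $W_2$ as close together as possible.

**Definition 2.** Let $\rho\ge1$. A plan is *$\rho$-equitable* if both welfares are positive and neither exceeds $\rho$ times the other. Agent $i$ is *favored* if

$$U_i>\rho\,(U_{3-i}+P).$$

A plan with positive total welfare is $\rho$-equitable exactly when neither agent is favored. All plans in our upper bounds have positive total welfare. Selling everything is always $1$-equitable.

### 3.2 AW-Derived Plans and Cut Plans

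The *AW order* lists the resources by nonincreasing $u_1(r)/u_2(r)$. Ties follow the fixed rule used by AW. Our arguments work for any such rule, and whichever agent receives equally valued resources in Phase 1, so we may rename the agents.

**Definition 3.** A *cut plan* gives Agent 1 an initial segment of $R\setminus S_0$ in the AW order, and Agent 2 the rest.

**Definition 4 ([2]).** The *AW-derived plan* for $S_0$ is obtained by running AW on $R\setminus S_0$. Phase 2 halts

- (a) before a transfer that would put the initially advantaged agent strictly behind, or
- (b) as soon as $|U_1-U_2|\le P$.

In case (a), the resource that was not transferred is the *split resource*.

Every AW-derived plan is a cut plan, and the initially advantaged agent ends it weakly ahead.

*Remark.* As the cut moves, $U_1$ and $U_2$ change monotonically in opposite directions. Hence, for given $S_0$, a best cut plan is either the AW-derived plan or that plan with the split resource transferred.

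**Example 1.** Two heirs divide a house and three heirlooms, with $\alpha=1/100$.

| | house | $r_1$ | $r_2$ | $r_3$ |
|---|---|---|---|---|
| Agent 1 | 530 | 100 | 100 | 100 |
| Agent 2 | 800 | 10 | 10 | 10 |
| Price | 8 | 1 | 1 | 1 |

If the house is kept, the ratio is at least $800/300$. Suppose it is sold, along with at most one heirloom. Giving Agent 1 an heirloom leaves a ratio of at least $100/28$, and giving her none leaves at least $20/9$. So ratio $2$ requires three sales.

### 3.3 Problem Formulation

**Definition 5.** For $X\in\{\mathrm{AW},\mathrm{cut},\mathrm{all}\}$, let $K_X(\alpha,\rho)$ be the least $k$ such that every $\alpha$-instance has a $\rho$-equitable plan with $|S_0|\le k$ that is, respectively, AW-derived, a cut plan, or arbitrary.

Thus $K_{\mathrm{all}}\le K_{\mathrm{cut}}\le K_{\mathrm{AW}}$. In the terminology of [2], $K_{\mathrm{AW}}$ is the worst-case optimum of AWNS-$\rho$-c with unit costs. We compare these numbers with

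$$M_{\mathrm{AW}}=\frac1{\alpha\rho(\rho+1)},\qquad M_{\mathrm{cut}}=\frac1{\alpha\rho(\rho+1)^2},\qquad M_{\mathrm{all}}=\frac1{4\alpha\rho^2(\rho+1)}.$$

## 4 Lower Bounds

In this section all prices are $p(r)=\alpha v(r)$, and we describe a resource by the pair $(u_1(r),u_2(r))$.

**Theorem 1.** *For all $\alpha\in(0,1]$, all $\rho>1$, and each of the three classes, $K_X(\alpha,\rho)>M_X$.*

*Proof.* Let $k=\lfloor M_X\rfloor$. We construct an instance in which every plan of the class with at most $k$ sales has a favored agent. For $k=0$, a single resource $(1,1)$ suffices, so let $k\ge1$.

**(A) Arbitrary plans.** Put $N=2k-1$ and $\eta=\alpha\rho(2\rho+1)$. Since $4\alpha\rho^2(\rho+1)k\le1$, we have $\alpha<\eta<1$. Take $N$ heirlooms $(1,\eta)$ and a house

$$\big(2\rho k-N(1-\eta),\ 2\rho k\big).$$

Both totals equal $2\rho k+N\eta$.

- *Agent 2 receives the house.* Then $U_1+P\le N$, while $U_2\ge2\rho k>\rho N$.
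- *Agent 1 receives the house.* Then $U_2+P\le N\eta$, while $U_1>(\rho-1)N+N\eta\ge\rho N\eta$.
- *The house and $j\le k-1$ heirlooms are sold.* Then $P=\alpha(2\rho k+j)$. If Agent 1 receives nothing, then $U_1=0$ and
$$U_2\ge k\eta=\rho\alpha(2\rho k+k)>\rho P.$$
Otherwise $U_1\ge1$, and since $\alpha<\eta$,
$$U_2+P\le(N-1)\eta+2\alpha\rho k<2k(\eta+\alpha\rho)=4\alpha\rho(\rho+1)k\le1/\rho.$$

In every case an agent is favored.

**(B) Cut plans and AW-derived plans.** Put $\bar P=\alpha(\rho+1)k$. Let $\sigma=\rho\bar P$ for cut plans and $\sigma=\alpha/4$ for AW-derived plans. In both cases, $k\le M_X$ gives

$$\sigma\le\tfrac12,\qquad \rho\alpha k\le\tfrac12,\qquad \rho\big(\sigma+\bar P-\alpha/2\big)<1. \tag{1}$$

Take, in AW order,

- $k$ heirlooms $(1,0)$,
- a house $\big((\rho-1)k+\tfrac12+\sigma,\ \rho k+\tfrac12\big)$,
- $n$ trinkets $(0,\sigma/n)$.

The totals agree. Choose $n>k$ so large that $\delta=k\sigma/n<\alpha/(2\rho)$. The sold trinkets have total value at most $\delta$.

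If Agent 2 receives the house, then $U_1+P\le k+\delta$ and $U_2\ge\rho k+\frac12>\rho(k+\delta)$.

If Agent 1 receives the house, then $U_2+P\le\sigma+\alpha k$, and (1) gives

$$\rho(\sigma+\alpha k)\le\sigma+(\rho-1)\sigma+\tfrac12<(\rho-1)k+\tfrac12+\sigma\le U_1.$$

Now suppose the house is sold. At most $k-1$ other resources are sold, so an heirloom remains and $P\le\bar P-\alpha/2$. If Agent 1 receives an heirloom, then $U_1\ge1>\rho(U_2+P)$ by (1).

In an AW-derived plan she does receive one. Indeed, she is ahead after Phase 1 and Agent 2 holds a trinket, so the plan ends with $U_1\ge U_2>0$.

In a cut plan without an heirloom for Agent 1, her segment is empty. Then $U_1=0$ and $U_2\ge\rho\bar P-\delta>\rho P$. ∎

For exact equitability, a divisibility obstruction gives stronger bounds.

**Proposition 1.** *$K_{\mathrm{all}}(\alpha,1)\ge1/(2\alpha)$ and $K_{\mathrm{AW}}(\alpha,1)\ge1/\alpha$.*

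*Proof.* Let $\alpha k<1/2$. Take $N$ resources $(1+\delta,1-\delta)$ with $\delta=1/(2N)$, and one resource $(0,1)$. If $j\le k$ resources of the first kind are sold, then $U_1-U_2$ is an integer plus $(N-j)\delta=\frac12-j\delta$. For large $N$,

$$|U_1-U_2|\ge\tfrac12-k\delta>\alpha k(1+\delta)\ge P.$$

So the revenue cannot close the gap.

Now let $\alpha k<1$ and choose $0<\sigma<1-\alpha k$. Take $N>2k$ resources $(1+\delta,1)$ and $N$ trinkets $(0,\delta)$, where $\delta=\sigma/N$. After at most $k$ sales, Agent 1 is ahead in Phase 1, so the AW-derived plan has $U_1\ge U_2$. Suppose Agent $i$ ends with $n_i$ resources of the first kind, and Agent 2 holds $t\ge N-k$ trinkets. Then

$$U_1-U_2=(n_1-n_2)+(n_1-t)\delta.$$

If $n_1\le n_2$, then $n_1\le N/2<t$ and this difference is negative. Hence $n_1>n_2$. For large $N$ we obtain $U_1-U_2\ge1-\sigma>\alpha k(1+\delta)\ge P$. ∎

## 5 Matching Upper Bounds

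From now on we scale so that $u_1(R)=u_2(R)=1$. Let

$$\Delta=\sum_{r}\max\{u_1(r)-u_2(r),0\}=\sum_r\max\{u_2(r)-u_1(r),0\}.$$

Then $1\le v(R)\le2$, and $v(S)\le u_i(S)+\Delta$ for every set $S$ and agent $i$. Let $H_1\subseteq H_2\subseteq\cdots$, where $H_j$ consists of $j$ resources with the largest values of $v$.

Given $S_0$ and an unsold resource $y$, we use two abbreviations:

- $a$ is the $u_1$-value of the unsold resources before $y$ in the AW order;
- $b$ is the $u_2$-value of the unsold resources after $y$.

### 5.1 Selling the Split Resource

**Lemma 1.** *Suppose the AW-derived plan for $S_0$ is not $\rho$-equitable. Then it has a split resource $y$, and:*

1. *$a<u_2(y)+b$ and $\rho P<2v(y)$;*
2. *if $\rho>1$, some agent values $R\setminus S_0$ below $Cv(y)$, where $C=2(\rho+1)/(\rho-1)$;*
3. *if $S_0=\emptyset$, then $\Delta<1/\rho$.*

*Proof.* Some agent is favored. She is the initially advantaged agent, and Phase 2 halted by rule (a). If she is Agent 1, then $a<u_2(y)+b$ is the halting condition. If she is Agent 2, then $a=U_1<U_2=u_2(y)+b$.

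The other claims are symmetric, so let Agent 1 be favored. Then

$$\rho(U_2+P)<U_1<U_2+2v(y),$$

so $(\rho-1)U_2+\rho P<2v(y)$. Agent 1 holds only resources from her Phase 1 bundle, so $u_2(S_1)\le U_1$. For $\rho>1$ this yields

$$u_2(R\setminus S_0)\le U_1+U_2<2U_2+2v(y)<Cv(y).$$

Finally, if $S_0=\emptyset$, Agent 2 holds at least her Phase 1 bundle, which is worth at least $\Delta$ to her. Hence $\rho\Delta\le\rho U_2<U_1\le1$. ∎

**Lemma 2.** *Suppose every $r\notin S_0$ has $v(r)\le\rho P$, where $P=p(S_0)$. Then the AW-derived plan is $\rho$-equitable for $S_0$, or for $S_0$ together with one more resource.*

*Proof.* Suppose that Agent 1, say, is favored in the AW-derived plan for $S_0$, with split resource $y$. From $a+u_1(y)>\rho(b+P)$ and $u_1(y)\le\rho P$ we get $a>b$. Also $a<b+u_2(y)\le\rho(b+P)$.

Sell $y$ as well. At the cut where $y$ stood, Agent 1 is ahead but not favored. Phase 1 gives her a superset of her bundle at this cut, so she is the advantaged agent. Phase 2 either halts earlier by rule (b), with equal welfares, or reaches this cut. Any later transfers lower $U_1$ and raise $U_2$ while keeping $U_1\ge U_2$. So neither agent is favored at the end. ∎

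**Lemma 3.** *Suppose no cut plan that sells $S_0$, or $S_0$ and one more resource, is $\rho$-equitable. Let $P=p(S_0)$. Then some $y\notin S_0$ satisfies*

$$a+u_1(y)>\rho(b+P),\qquad b+u_2(y)>\rho(a+P),\qquad (1-\alpha\rho^2)\,v(y)>\rho(\rho+1)P.$$

*Proof.* In each cut plan for $S_0$, some agent is favored. It is Agent 2 when the initial segment is empty, and Agent 1 when it is everything. A resource $y$ at which the favored agent changes from 2 to 1 satisfies the first two inequalities.

Now sell $y$ and cut at its position. Some agent is again favored, say Agent 2, so $b>\rho(a+P+\alpha v(y))$. Therefore

$$v(y)\ge u_1(y)>\rho b+\rho P-a>(\rho^2-1)a+\rho(\rho+1)P+\alpha\rho^2v(y).$$

If Agent 1 is favored, use the second inequality in the same way. ∎

**Theorem 2.** *For all $\alpha\in(0,1]$,*

$$\Big\lceil\frac1\alpha\Big\rceil\le K_{\mathrm{AW}}(\alpha,1)\le\Big\lceil\frac1\alpha\Big\rceil+1,\qquad \Big\lceil\frac1{2\alpha}\Big\rceil\le K_{\mathrm{all}}(\alpha,1)\le K_{\mathrm{cut}}(\alpha,1)\le\Big\lceil\frac1{2\alpha}+\frac12\Big\rceil .$$

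*Proof.* The lower bounds are Proposition 1. For the upper bounds, we may assume that $|R|$ exceeds the budget, since otherwise we sell everything.

After selling $H_{\lceil1/\alpha\rceil}$, every unsold resource has $v(r)\le P$, so Lemma 2 applies.

If $k\ge1$ sales do not suffice for cut plans, apply Lemma 3 to $H_{k-1}$. It gives $(1-\alpha)v(y)>2P\ge2\alpha(k-1)v(y)$, that is, $k<\frac1{2\alpha}+\frac12$. ∎

### 5.2 The Budget for a Fixed Ratio

**Theorem 3.** *For every $\rho>1$ there is a constant $c_\rho$ such that, for all $\alpha\in(0,1]$ and each of the three classes,*

$$K_X(\alpha,\rho)\le M_X+c_\rho.$$

The main step shows that every instance needing many sales resembles those of Theorem 1. A bounded number of resources play the role of the house, and one agent cares very little about everything else.

**Lemma 4.** *For every $\rho>1$ there are constants $\alpha_0,D>0$ with the following property. Let $\alpha\le\alpha_0$, and suppose no AW-derived plan with at most $M_{\mathrm{all}}$ sales is $\rho$-equitable. Then, after possibly renaming the agents, there is a set $Z$ with*

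$$|Z|\le D,\qquad u_2(R\setminus Z)\le D\alpha,\qquad u_2(r)\le\alpha/2\ \text{ for all } r\notin Z.$$

*Proof.* Let $C$ be as in Lemma 1, and put

$$\gamma=\frac1{4\rho^2(\rho+1)},\qquad \ell=\Big\lfloor\frac\gamma{2\alpha}\Big\rfloor,\qquad g=\frac{4\alpha}\gamma,\qquad \eta=\frac\gamma{32}.$$

Choose $\alpha_0$ so that $\ell\ge\gamma/(4\alpha)$ and $Cg\le\eta/2$. By assumption, no AW-derived plan with at most $2\ell$ sales is $\rho$-equitable. In particular, $|R|>2\ell$. Let $F=R\setminus H_\ell$. Every $r\in F$ has $v(r)\le2/(\ell+1)\le g$.

**(A) One agent values $F$ little, and the other does not.** By Lemma 1, the split resource $y$ of the plan for $H_{2\ell}$ has $v(y)>\alpha v(H_{2\ell})/2$. The $\ell$ resources of $H_{2\ell}\setminus H_\ell$ are at least as valuable as $y$. Therefore

$$v(F)\ge v(R\setminus H_{2\ell})+\frac{\ell\alpha}2\,v(H_{2\ell})\ge\frac\gamma8\,v(R)\ge4\eta.$$

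Applying Lemma 1 to $H_\ell$, we may name the agents so that $u_2(F)<Cg$. It follows that $u_1(F)\ge v(F)-u_2(F)\ge3\eta$.

**(B) A range of values is excluded.** Call $r\in H_\ell$ *ordinary* if $u_1(r)\le\frac\eta{Cg}u_2(r)$. We claim that no set $Y$ of ordinary resources satisfies

$$Cg\le u_2(Y)\le\eta.$$

Suppose $Y$ does. Consider the AW-derived plan for $H_\ell\setminus Y$, and let $y$ be its split resource. Both agents value the unsold set $F\cup Y$ at $Cg$ or more. Lemma 1 gives $v(y)>g$, so $y\in Y$.

The resources of $F$ after $y$ in the AW order have utility ratio at most $\eta/(Cg)$. Their total $u_1$-value is thus at most $\frac\eta{Cg}u_2(F)\le\eta$. Hence $a\ge3\eta-\eta=2\eta$. But Lemma 1 also gives

$$a<u_2(y)+b\le u_2(F\cup Y)\le Cg+\eta<2\eta,$$

a contradiction.

**(C) Choosing $Z$.** Let $Z'$ contain the resources with $u_2(r)>\eta/2$. There are fewer than $2/\eta$ of them.

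The ordinary resources outside $Z'$ have total $u_2$-value below $Cg$. Otherwise we could add them one at a time until their total first reaches $Cg$. It would then be at most $Cg+\eta/2\le\eta$, contrary to (B).

The resources of $H_\ell$ that are not ordinary have total $u_2$-value at most $\frac{Cg}\eta u_1(R)=\frac{Cg}\eta$. Together with (A), this gives

$$u_2(R\setminus Z')\le2Cg+Cg/\eta=O_\rho(\alpha).$$

So only $O_\rho(1)$ resources outside $Z'$ have $u_2(r)>\alpha/2$. Adding them to $Z'$ yields $Z$. ∎

*Proof of Theorem 3.* By Theorem 2, $K_X\le\lceil1/\alpha\rceil+1$. We may therefore assume that $\alpha$ is smaller than any given constant depending on $\rho$.

Let $k=K_X-1$, and fix an instance in which no plan of class $X$ with at most $k$ sales is $\rho$-equitable. Then $|R|>k$. By Theorem 1, $k\ge\lfloor M_X\rfloor\ge\lfloor M_{\mathrm{all}}\rfloor$. Every class contains the AW-derived plans, so Lemma 4 provides a set $Z$. Put $Q=R\setminus Z$.

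Lemma 1 gives $\Delta<1/\rho$. Hence $v(Q)\le1/\rho+D\alpha$, while $v(Z)\ge1-D\alpha$. With $\varepsilon=(\rho+1)D\alpha\le1/2$, we obtain

$$v(Z)\ge(1-\varepsilon)\,\rho\,v(Q)\qquad\text{and}\qquad v(Z)\ge\tfrac12. \tag{2}$$

Let $j=k-|Z|-1$. We may assume $j\ge1$. It suffices to prove

$$j<\frac{M_X}{1-\varepsilon},$$

because the right-hand side is at most $M_X+2\varepsilon M_X=M_X+O_\rho(1)$.

**(A) AW-derived plans and cut plans.** Sell $Z$ and the $j$ resources of $Q$ with the largest $v$. Let $g$ be the largest value of $v$ on an unsold resource. Since $v(Q)\ge jg$, inequality (2) gives

$$P\ge\alpha\big(v(Z)+jg\big)\ge(1-\varepsilon)\,\alpha(\rho+1)\,jg.$$

One more sale is available, yet no $\rho$-equitable plan results. For AW-derived plans, Lemma 2 therefore gives $g>\rho P$. For cut plans, Lemma 3 gives $g>\rho(\rho+1)P$. In both cases, dividing by $g$ yields the required bound.

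**(B) Arbitrary plans.** Sell $Z$, and let $P_0=p(Z)$. By (2), $P_0\ge\alpha/2$.

This time, sort $Q$ by *nondecreasing $u_1$*. Give Agent 1 an initial segment and Agent 2 the rest. As in Lemma 3, there is a resource $y$ such that Agent 2 is favored when the segment ends just before $y$, and Agent 1 is favored when it ends with $y$. Let $L$ be the $u_1$-value of the resources before $y$, let $Y$ be the set of resources after $y$, and let $g=u_1(y)$. Then

$$L+g>\rho\,\big(u_2(Y)+P_0\big). \tag{3}$$

In particular $g>0$, since $g=0$ would force $L=0$. Every $r\in Y$ has $u_1(r)\ge g$.

Start from the plan in which Agent 2 holds $Y\cup\{y\}$ and is favored. Sell $y$. Then sell resources of $Y$ one at a time, in nonincreasing order of $u_2$, until $j$ of them are sold or $Y$ is exhausted. All these plans have at most $k$ sales.

We claim that Agent 2 remains favored throughout. Before a sale, $U_2>L+P_0$, and the sale lowers $U_2$ by at most $\alpha/2\le P_0$. Afterwards $U_2>L=U_1$, so Agent 1 is not favored. The plan is not $\rho$-equitable, so Agent 2 is favored.

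Consequently $U_2$ stays positive, and $|Y|>j$. Put $A=v(Q)$ and $f=jg/A$. Since $A\ge|Y|g$, we have $0<f\le j/|Y|<1$. In the last plan, Agent 2 retains at most a $(1-j/|Y|)$-fraction of $u_2(Y)$, and the revenue is at least $P_0+\alpha jg$. Hence

$$(1-f)\,u_2(Y)>\rho\,(L+P_0+\alpha fA).$$

Substitute this into (3) and drop the resulting nonnegative multiple of $L$. By (2), $P_0\ge(1-\varepsilon)\alpha\rho A$, so

$$g>\frac{\rho^2(P_0+\alpha fA)}{1-f}+\rho P_0\ \ge\ (1-\varepsilon)\,\alpha\rho^2A\Big(\frac{\rho+f}{1-f}+1\Big)=\frac{(1-\varepsilon)\,\alpha\rho^2(\rho+1)A}{1-f}.$$

Finally, since $f(1-f)\le1/4$,

$$j=\frac{fA}g<\frac{f(1-f)}{(1-\varepsilon)\,\alpha\rho^2(\rho+1)}\le\frac{M_{\mathrm{all}}}{1-\varepsilon}.\qquad∎$$

### 5.3 The Ratio for a Fixed Budget

The constant in Theorem 3 depends on $\rho$. The next bounds are uniform in all parameters.

**Theorem 4.** *Let $\rho_X(\alpha,k)$ be the infimum of all $\rho\ge1$ with $K_X(\alpha,\rho)\le k$.*

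*(a) $\rho_{\mathrm{all}}(\alpha,1)=\rho_{\mathrm{cut}}(\alpha,1)=\alpha^{-1/2}$.*

*(b) For every $k\ge2$,*

$$\max\{1,(8\alpha k)^{-1/3}\}\le\rho_{\mathrm{all}}(\alpha,k)\le\rho_{\mathrm{cut}}(\alpha,k)\le\max\{1,(\alpha k/16)^{-1/3}\}.$$

*(c) For every $k\ge1$, $\rho_{\mathrm{AW}}(\alpha,k)\ge(2\alpha k)^{-1/2}$.*

*Proof.* If one sale does not suffice for cut plans, Lemma 3 with $S_0=\emptyset$ gives $\alpha\rho^2<1$. Conversely, let $\alpha\rho^2<1$ and choose $s$ with $\alpha\rho<s<1/\rho$. Take the resources $(1,1)$ and $(s,s)$, with prices $\alpha$ and $\alpha s$. Selling nothing, the first, or the second leaves a ratio of at least $1/s$, $s/\alpha$, or $1/(\alpha s)$, respectively. All three exceed $\rho$, which proves (a).

The lower bounds in (b) and (c) follow from Theorem 1, because $M_{\mathrm{all}}\ge1/(8\alpha\rho^3)$ and $M_{\mathrm{AW}}\ge1/(2\alpha\rho^2)$.

For the upper bound in (b), suppose no cut plan with at most $k$ sales is $\rho$-equitable. Lemma 3 with $S_0=\emptyset$ gives a resource $y$ with $a,b<1/\rho$, and Lemma 1 gives $\Delta<1/\rho$. Hence

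$$v(R\setminus H_1)\le v(R\setminus\{y\})\le a+b+2\Delta<4/\rho.$$

Let $g$ be the $k$-th largest value of $v$. Then

$$(k-1)g\le\min\{v(H_{k-1}),\,4/\rho\}\le\frac8\rho\,v(H_{k-1}).$$

The last step is immediate for $\rho\le8$, and for $\rho>8$ it follows from $v(H_1)>1-4/\rho>1/2$. Lemma 3 with $S_0=H_{k-1}$ gives $g>\alpha\rho^2v(H_{k-1})$. Therefore $k/2\le k-1<8/(\alpha\rho^3)$. So $k$ sales suffice whenever $\alpha\rho^3k\ge16$. ∎

## 6 Envy-Freeness

We now let the mediator choose the revenue shares $x_1,x_2\ge0$, with $x_1+x_2=P$ and $W_i=U_i+x_i$. A plan is *envy-free* if $W_i\ge u_i(S_{3-i})+x_{3-i}$ for both agents. Equivalently,

$$2W_i\ge u_i(R\setminus S_0)+P\qquad(i=1,2). \tag{4}$$

Put $\tau(\rho)=\max\{1/\rho,1/2\}$. The threshold $\rho_0=\rho_0(\alpha)$ from the introduction is the unique solution of $\alpha(2\rho-1)=\tau(\rho)$ with $\rho\ge1$. It exceeds $1$ when $\alpha<1$.

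**Theorem 5.** *Let $0<\alpha<1$, and allow arbitrary plans and revenue shares.*

*(a) If $1\le\rho<\rho_0$, there are $c>0$ and arbitrarily large $\alpha$-instances in which every envy-free $\rho$-equitable plan sells at least $c|R|$ resources.*

*(b) If $\rho>\rho_0$, there is $\ell=\ell(\alpha,\rho)$ such that every $\alpha$-instance has an envy-free $\rho$-equitable plan with at most $\ell$ sales.*

*Proof.* **(a)** Choose $A$ with $\alpha(2\rho-1)<A<\tau(\rho)$. Take a house $(1-A,1)$ and $n$ heirlooms $(A/n,0)$, with prices $\alpha v(r)$. Consider an envy-free $\rho$-equitable plan, and let $s$ be the $u_1$-value of the sold heirlooms.

If Agent 1 receives the house, then $W_2\le P<1$, which contradicts (4).

If Agent 2 receives it, then $W_2\ge1$ and $W_1\le A-(1-\alpha)s$. The bound on the ratio gives $A\ge1/\rho$, and (4) gives $A\ge1/2$. This contradicts $A<\tau(\rho)$.

So the house is sold, and $W_2\le P=\alpha(1+s)$. By (4), $A-s+P\le2W_1\le2\rho P$. Hence

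$$s\ge\frac{A-\alpha(2\rho-1)}{1+\alpha(2\rho-1)}>0,$$

and $sn/A$ heirlooms are sold.

**(b)** Let $\ell\ge2/\alpha$ be sufficiently large in terms of $\alpha$ and $\rho$. If $|R|\le\ell$, sell everything and share the revenue equally.

Otherwise put $Q=R\setminus H_\ell$, $P=p(H_\ell)$, and $A_i=u_i(Q)$. Name the agents so that $A_1\ge A_2$. Then $P\ge\alpha(1-A_2)$. The largest value $g$ of $v$ on $Q$ satisfies $g\le2/\ell$ and $g\le P/(\alpha\ell)\le P/2$.

If $P\ge A_1$, sell $H_\ell$, give $Q$ to Agent 1, and equalize the welfares. This satisfies (4). So assume $t=P/A_1<1$, and put $\beta=A_2/A_1$. Every initial segment $S$ of $Q$ in the AW order has $u_2(S)\le\beta u_1(S)$. We distinguish two cases according to whether

$$(2\rho_0-1)\,t+\rho_0\beta\,(1-t)\ge1. \tag{5}$$

*Case 1: (5) holds.* Sell $H_\ell$. Give Agent 1 the longest initial segment $S$ of $Q$ with $u_1(S)\le(A_1+P)/2$, and money $x\le g$ that raises $W_1$ to exactly $(A_1+P)/2$. Agent 2 receives everything else, so

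$$W_2\ge P+\tfrac\beta2(A_1-P)-(1-\beta)x.$$

Since $x\le P/2$, this is at least $(A_2+P)/2$, and the plan is envy-free. By (5), it is also at least $W_1/\rho_0-g$. Since $g\le2W_1/(\alpha\ell)$, we get $W_2\ge W_1/\rho$ for large $\ell$. If $W_2\le W_1$, we are done.

If $W_2>W_1$, take the shortest initial segment $S'\supseteq S$ with $u_1(S')+P\ge u_2(Q\setminus S')$, and give it to Agent 1. Then $|U_1-U_2|\le P$. For $S'=S$ this follows from $W_2>W_1$. For $S'\ne S$ it holds because each step changes $U_1-U_2$ by at most $2g\le P$.

Now equalize the welfares. The common welfare is the average of the previous welfares if $S'=S$, and at least $u_1(S')$ otherwise. In both cases it is at least $(A_1+P)/2$, so (4) holds.

*Case 2: (5) fails.* The left side of (5) is a convex combination of $2\rho_0-1\ge\rho_0$ and $\rho_0\beta$. Hence $t<1/\rho_0$ and $\beta<1/\rho_0$. With $\tau=\tau(\rho_0)$, we have

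$$1>(2\rho_0-1)\,t\ge\tau\,(1-A_2)/A_1,$$

so $\rho_0A_1>1-A_2$.

Moreover, $A_1>1/2$. Otherwise $(1-A_2)/A_1\ge2-\beta$, and the left side of (5) would be at least $\tau(2-\beta)+(\rho_0-1)\beta$. This expression is affine in $\beta$ and is at least $1$ at both $\beta=0$ and $\beta=1$, so (5) would hold.

Sell nothing. Give Agent 1 the shortest initial segment $S$ of $Q$ for which $W_1=u_1(S)\ge1/2$ and $\rho_0W_1\ge W_2=1-u_2(S)$. We have just shown that $S=Q$ meets these conditions. Let $W_1',W_2'$ be the welfares for the preceding segment.

- If $W_1'<1/2$, then $W_2'\ge1-\beta W_1'>1-1/(2\rho_0)$.
- Otherwise, $W_2'>\rho_0W_1'\ge\rho_0/2\ge1-1/(2\rho_0)$.

In both cases $W_2'>W_1'$. For large $\ell$, therefore,

$$W_2\ge1-\frac1{2\rho_0}-g\ge\frac12\qquad\text{and}\qquad W_1\le W_2+2g\le(1+4g)W_2\le\rho W_2.$$

The plan is $\rho$-equitable, and it is envy-free because both welfares are at least $1/2$. ∎

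## 7 Outlook

For two agents and each fixed target ratio, we determined up to an additive constant how many sales replace the split of Adjusted Winner. Allowing the last transfer to overshoot brings the procedure of [2] within a constant factor of arbitrary plans, uniformly in $\alpha$ and $\rho$. Several questions remain.

1. The leading coefficients jump at $\rho=1$. How does the required budget behave when $\rho-1$ and $\alpha$ tend to zero together?
2. Theorem 5 leaves the boundary $\rho=\rho_0$ open, and its upper bound uses freely chosen revenue shares. What is the threshold under the balancing rule of [2]?
3. Our sharp bounds use the fact that large disagreement between two agents already ensures a bounded ratio (Lemma 1). Which exponent replaces $1/3$ for three or more agents?
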